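# The complexity of lifted inequalities for aggregated knapsack constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hartvigsen and Zemel showed that integral lifted facets and valid inequalities of a knapsack polytope can be recognized in polynomial time without knowing the minimal cover. We determine how far this extends when the knapsack is itself an unspecified nonnegative aggregation of $m$ given knapsack constraints. Integral lifted facets can be recognized in polynomial time for $m=2$. For every fixed $m\ge3$ they can be recognized in quasi-polynomial time but, under the Exponential Time Hypothesis, not in polynomial time, even if the cover is given. Recognizing general facets, known to be $D^p$-complete for $m=1$, is $\Delta_2^p$-complete for $m=2$ and $\Sigma_2^p$-complete for $m\ge3$. When $m$ is part of the input, recognizing integral lifted valid inequalities is polynomial if the cover is given and NP-complete if it is not.

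**Keywords.** Knapsack polytope, lifting, facets, aggregation, surrogate constraints, computational complexity.

## 1. Introduction

A standard way to obtain cutting planes for a 0-1 program is to aggregate some of its constraints into one knapsack inequality and then take a facet of the resulting knapsack polytope [3,9]. The best understood of these facets are those lifted from minimal covers [1]. Such a cut depends on three choices: the multipliers of the aggregation, the cover, and the lifting.

Earlier work shows that the last two choices can often be recovered from the cut. Zemel [20] recognized integral lifted facets and valid inequalities in $O(n^2)$ time without the lifting sequence. Hartvigsen and Zemel [12] obtained the same bound without the cover. They proved that knowing the cover has essentially no effect on complexity, whether or not the inequality is integral, and that validity in general is co-NP-complete. Their conjecture that facet recognition is $D^p$-complete was proved by Chen and Zhu [6].

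Aggregation is part of the motivation given in [12], but all these results assume that the knapsack inequality is given. The search for multipliers has been studied for validity, where it is the decision form of the surrogate dual. Boros [4] reduced that problem to polynomially many knapsack calls; see also [7]. We know of no corresponding results for facets.

In this paper we leave the multipliers unspecified and classify all ten recognition problems for valid inequalities and facets considered in [12]. There are three main findings.

First, polynomial recognition of integral lifted facets extends to two constraints and, under the Exponential Time Hypothesis, no further. Under that hypothesis, the problem for three constraints is neither polynomial nor NP-hard (Section 3).

Second, the complexity of general facets rises from $D^p$ to $\Delta_2^p$ with the second constraint, and to $\Sigma_2^p$ with the third (Section 4).

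Third, unless P = NP, the cover can no longer be recovered efficiently once the number of constraints is part of the input (Section 5).

## 2. Preliminaries

Let $N=\{1,\dots,n\}$ be a set of *items*, and consider the constraints

$$\sum_{j\in N}a_{ij}x_j\le a_{i0},\qquad i=1,\dots,m,\tag{1}$$

with integer data satisfying $0<a_{ij}\le a_{i0}<\sum_{k\in N}a_{ik}$. Let $U=\{u\in\mathbb R^m:u\ge0,\ \sum_i u_i=1\}$. For $u\in U$, item $j$ has *weight* $a_j(u)=\sum_i u_ia_{ij}$, and the capacity is $a_0(u)=\sum_i u_ia_{i0}$.

We identify sets with their incidence vectors and write $b(X)=\sum_{j\in X}b_j$. Let $e(X)\in\mathbb Z^m$ have coordinates $\sum_{j\in X}a_{ij}-a_{i0}$. For a given $u$, the set $X$ is *feasible* if $u\cdot e(X)\le0$, and is a *cover* otherwise. The convex hull of the feasible sets is the knapsack polytope $P(u)$.

We study rational inequalities

$$\sum_{j\in N}b_jx_j\le b_0,\qquad b_j\ge0,\quad b_0>0.\tag{2}$$

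A set $X$ is *tight* if it is feasible and $b(X)=b_0$. A valid inequality is a *facet* if it has $n$ affinely independent tight sets. In that case every item lies in a tight set. The inequality is *lifted* from a minimal cover $S$ of cardinality $s$ if it is a positive multiple of

$$\sum_{j\in S}x_j+\sum_{j\notin S}c_jx_j\le s-1,\tag{3}$$

and the lifting is *integral* if the $c_j$ are integers.

We use the class names of [12]. The letters V and F stand for valid inequalities and facets. The suffix L means lifted from some minimal cover, LI means integrally lifted, and $(S)$ prescribes the cover. For each such class $Q$ we consider the following problem.

- $Q^*$: Given (1), (2) and, where applicable, $S$, is there a $u\in U$ such that (2) belongs to the class $Q$ of $P(u)$?

A prescribed $S$ must be a minimal cover for that $u$. Repeating a row does not change the set of aggregations, so hardness for one value of $m$ implies hardness for all larger values.

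Data are written in binary, $L$ is the input length, and logarithms are to base 2. The Exponential Time Hypothesis (ETH) [13] states that, for some $\delta>0$, 3-SAT on $\nu$ variables cannot be decided in time $O(2^{\delta\nu})$. Recall that $\Delta_2^p=\mathrm P^{\mathrm{NP}}$ and $\Sigma_2^p=\mathrm{NP}^{\mathrm{NP}}$.

Table 1 summarizes the results. The column $m=1$ is due to [6,12,20].

**Table 1.** An entry naming a complexity class means completeness for that class.

| Class | $m=1$ | $m=2$ | fixed $m\ge3$ | $m$ in the input |
|---|---|---|---|---|
| FLI(S), FLI | polynomial | polynomial | quasi-polynomial; not polynomial under ETH | NP |
| FL(S), FL, F | $D^p$ | $\Delta_2^p$ | $\Sigma_2^p$ | $\Sigma_2^p$ |
| VLI(S) | polynomial | polynomial | polynomial | polynomial |
| VLI | polynomial | polynomial | polynomial | NP |
| VL(S), V | co-NP | co-NP | co-NP | co-NP |
| VL | co-NP | co-NP | co-NP | $\Sigma_2^p$ |

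Call (2) *small* if its coefficients are integers with $b_j\le b_0<n$. A valid, integrally lifted inequality becomes small when divided by its least positive coefficient, and that coefficient is the one on the cover. In the integral problems we therefore scale (2) in this way and reject it if it is not small.

The first lemma is the usual approach to the surrogate dual [4,7].

**Lemma 2.1.** *Given (1), (2) and a list $\mathcal F$ of sets, consider the question whether some $u\in U$ makes (2) valid and all sets in $\mathcal F$ feasible. This question is in co-NP. For small inequalities it can be decided in polynomial time.*

**Proof.** After scaling $u$, the question is whether the system

$$u\ge0,\qquad \sum_iu_i\ge1,\qquad u\cdot e(X)\le0\ \ (X\in\mathcal F),\qquad u\cdot e(X)\ge1\ \ (b(X)>b_0)$$

has a solution. If it has none, Helly's theorem gives an unsolvable subsystem of at most $m+1$ constraints, which is a polynomial certificate. For a small inequality, dynamic programming over the values of $b(X)$ separates the last family of constraints in polynomial time, so the ellipsoid method applies [10]. □

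If (2) has the form (3) and is valid, then $S$ is a cover. Its minimality can be imposed by putting the sets $S\setminus\{j\}$, $j\in S$, in $\mathcal F$. The next lemma applies the cover selection rule of [12, Lemma 3.1] to each possible order of the weights. We use the fact that $h$ hyperplanes cut $U$ into at most $(2h+1)^m$ cells of constant sign pattern. The cells can be listed by inserting the hyperplanes one at a time and solving linear programs.

**Lemma 2.2.** *For fixed $m$, one can compute in polynomial time a list of sets with the following property. If (2) is valid for $P(u)$ and lifted from a minimal cover, then it is lifted, with the same scaling, from a listed set that is a minimal cover for $u$.*

**Proof.** Cut $U$ by the hyperplanes $a_j(u)=a_k(u)$. For each cell and each positive coefficient $d$ with $b_0/d$ an integer, list the $b_0/d+1$ lightest items with coefficient $d$, if there are that many.

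Let (2) be valid and lifted from $S$, and let $S'$ be the listed set for the cell of $u$ and the coefficient on $S$. Then $S'$ violates (2), so it is a cover. Its heaviest proper subset weighs no more than the heaviest proper subset of $S$, so it is minimal. □

All our lower bounds use one construction. As in [6], the rows are perturbations of a large multiple of a vector that nearly equals $b$, and auxiliary items supply tight sets.

Start with a set $E$ of items with positive integer *sizes* $g_j$ and vectors $p_j\in\mathbb Z^m$. Take also a list of positive integer *targets*, each declared *existential* or *universal*. A *solution* for a target $t$ is a set $X\subseteq E$ with $g(X)=t$. Its *cost* is $u\cdot p(X)$. Call $u$ *good* if every existential target has a solution of nonpositive cost and every solution for a universal target has positive cost.

Put $M=1+\sum_{j\in E}\|p_j\|_\infty$. Choose an integer $r$ larger than every size and larger than twice every target, and choose $p_0\in\mathbb Z^m$. Form $N$ by adding to $E$:

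- a set $D$ of *fillers*, with sizes in $\{1,\dots,r-1\}$, total size greater than $r$, and vectors $p_j\ge M\mathbf 1$;
- for each target $t$, a *guard* with size $r-t$ and vector $p_0$.

With $A=1+\|p_0\|_\infty+\sum_{j\in N}\|p_j\|_\infty$, let the system (1) be

$$\sum_{j\in N}(Ag_j\mathbf 1+p_j)x_j\le Ar\mathbf 1+p_0 .$$

Let $b_0=r$. Let $b_j=g_j+1$ for guards of universal targets, and $b_j=g_j$ for all other items.

By the choice of $A$, a set of size less than $r$ is feasible, and a set of size greater than $r$ is a cover. A set $X$ of size $r$ is feasible iff $u\cdot p(X)\le u\cdot p_0$. In particular, the rows satisfy our standing assumptions.

**Lemma 2.3.** *The inequality is valid for $P(u)$ iff every solution for a universal target has positive cost. The guard of an existential target lies in a tight set iff that target has a solution of nonpositive cost. The other members of such a tight set lie in $E$.*

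**Proof.** Every guard has size greater than $r/2$, so a set of size at most $r$ contains at most one guard. Let $X$ have size $r$ and contain the guard of $t$, and let $X'$ be the rest of $X$. Then $X$ is feasible iff $u\cdot p(X')\le0$. By the choice of $M$, this fails if $X'$ contains a filler. Hence $X$ is feasible iff $X'$ is a solution for $t$ of nonpositive cost.

A feasible set violates (2) iff it has size $r$ and contains a universal guard. A feasible set containing an existential guard is tight iff it has size $r$. The assertions follow. □

**Lemma 2.4.** *Give every filler the vector $M\mathbf 1$, and let $p_0=(|D|+1)M\mathbf 1$. Suppose that one of the following holds.*

(i) *$D$ consists of $r+1$ items of size 1, and $S=D$.*

(ii) *$r$ is a power of 2, $D$ consists of three items of each size $1,2,4,\dots,r/2$, and $S$ consists of the three largest fillers.*

*Then $S$ is a minimal cover for every $u$, and (2) is lifted from $S$, integrally in case (i). Moreover, (2) is a facet of $P(u)$ iff $u$ is good.*

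**Proof.** Every set of size $r$ without a guard is now feasible, which gives the assertions about $S$. If (2) is a facet, then $u$ is good by Lemma 2.3.

Conversely, let $u$ be good, so that (2) is valid. Suppose that all tight sets satisfy $\gamma(X)=\gamma_0$. We claim that $(\gamma,\gamma_0)$ agrees with a multiple of $(b,b_0)$ on the fillers and on the right-hand side.

In case (i), this follows from the tight sets $D\setminus\{j\}$. In case (ii), any two fillers of one size, together with one filler of each larger size, form a tight set. Comparing these sets shows that fillers of equal size have equal coefficients, that doubling the size doubles the coefficient, and that $\gamma_0$ is twice the coefficient on $S$. This proves the claim.

After subtracting that multiple, $\gamma_0=0$ and $\gamma$ vanishes on $D$. Each item $j$ of $E$, and each universal guard $j$, forms a tight set with fillers of total size $r-b_j$. Thus $\gamma_j=0$ for these items. By Lemma 2.3, $\gamma$ then vanishes on the existential guards as well. The tight sets therefore affinely span the hyperplane of (2). □

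## 3. Recognizing integral lifted facets

We begin with upper bounds. They use a criterion that is implicit in [1].

**Lemma 3.1.** *A valid inequality (3), integrally lifted from a minimal cover $S$, is a facet iff every item lies in a tight set.*

**Proof.** Only sufficiency needs proof. Write $a_j$ for the weights, and let $S=\{1,\dots,s\}$ with $a_1\ge\dots\ge a_s$. Suppose that all tight sets satisfy $\gamma(X)=\gamma_0$. The sets $S\setminus\{j\}$ are tight, so after subtracting a multiple of (3) we may assume that $\gamma_0=0$ and that $\gamma$ vanishes on $S$.

Call $j\notin S$ *plain* if it forms a tight set with some subset of $S$. Then $\gamma_j=0$. If $j$ is not plain, then $\{j\}\cup\{c_j+2,\dots,s\}$ is a cover, whereas $S\setminus\{c_j+1\}$ is feasible. Hence $a_j>a_1+\dots+a_{c_j}$. In any tight set containing $j$, we can therefore replace $j$ by $c_j$ unused elements of $S$ and keep the set tight.

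Take a tight set containing a nonplain item $j$, and replace all its other nonplain items in this way. The resulting set shows that $\gamma_j=0$. Thus $\gamma=0$. □

The second part of the next theorem uses the halving argument of Gusfield [11] for parametric shortest paths.

**Theorem 3.2.** *The problems $\mathrm{FLI}(S)^*$ and $\mathrm{FLI}^*$ can be solved in polynomial time for $m=2$, and in time $n^{O(\log n)}L^{O(1)}$ for every fixed $m$.*

**Proof.** By Lemma 2.2, we may assume that $S$ is given and that (2) is small and of the form (3). Define

$$f_0(u)=\min\{u\cdot e(X):b(X)>b_0\},\qquad f_j(u)=\min\{u\cdot e(X):b(X)=b_0,\ j\in X\}.$$

We reject if one of these minima is over the empty set. The functions are concave, and dynamic programming evaluates them, with a minimizer, in polynomial time. By Lemma 3.1, we seek $u$ with

$$f_0(u)>0,\qquad f_j(u)\le0\ \ (j\in N),\qquad u\cdot e(S\setminus\{j\})\le0\ \ (j\in S).\tag{4}$$

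Let $m=2$, so that $U$ is a segment. Each function in (4) is nonnegative on a closed interval, possibly empty, whose endpoints can be computed by the ellipsoid method. By concavity, the function is either positive throughout the interior of that interval or zero throughout it. All signs are therefore constant between consecutive endpoints, where we include the endpoints of $U$. It suffices to test these $O(n)$ points and the midpoints between them.

For general fixed $m$, place the items at the leaves of a balanced binary tree. For each node, each $\beta\in\{0,\dots,n^2\}$ and each item $j$ below the node, consider the least weight of a set below the node that contains $j$ and has $b$-value $\beta$. Consider also the same minima with no prescribed item. Each value at a node is the minimum of polynomially many sums of values at its children.

We process the tree level by level. We maintain a partition of $U$ into cells on which every value already processed is a known linear form in $u$, or $+\infty$. To process the next level, cut each cell by the hyperplanes on which two candidate sums are equal. This multiplies the number of cells by $n^{O(m)}$.

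After $\lceil\log n\rceil$ levels, cut once more, comparing $a_0(u)$ with the values at the root and with the weights of the sets $S\setminus\{j\}$. The truth of (4) is constant and known on each of the resulting $n^{O(m\log n)}$ cells. □

To prove a lower bound for three rows, we must make one real parameter select among far more truth assignments than there are items. A *table* consists of several classes of *options* and one equation. Each option contributes a nonnegative integer, its *label*, to the left side of the equation. A *solution* of the table chooses one option from each class so that the equation holds. Options also have costs, which add.

**Lemma 3.3.** *For all sufficiently large $\nu$, one can construct in time $2^{O(\nu/\log\log\nu)}$ a table with the following properties.*

(a) *There are at most $\log\nu$ classes. The number of options, the labels and the right-hand side are at most $2^{O(\nu/\log\log\nu)}$.*

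(b) *The costs are affine functions of a parameter $\lambda$, with integer coefficients of $\nu^{O(1)}$ bits.*

(c) *The Boolean variables $z_1,\dots,z_\nu$ are partitioned among the classes, and each option assigns values to the variables of its class.*

(d) *For every $z\in\{0,1\}^\nu$ there is a $\lambda\in[0,1]$ at which the cheapest solution is unique and has assignment $z$.*

Extracting the digits of a parameter at successive scales is the method of Carstensen [5] and of Mulmuley and Shah [17] for shortest paths. A path has a separate state in every layer, whereas our classes share a single equation. We reuse the digits of that equation by letting each class cancel the terms it already knows, an idea suggested by coded caching [16]. Toom's multiplication by interpolation [19] limits what each class needs to know.

A table with this many parametric optima also yields a counterexample to the $\tau$-conjecture for Newton polygons [14]. That conjecture has already been disproved [21], and we claim no novelty for this consequence. We need the explicit form (a)–(d), and prove it directly.

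**Proof of Lemma 3.3.** *Parameters.* Put

$$T=\lfloor\tfrac12\log\log\nu\rfloor,\qquad K=2^T,\qquad \ell_k=2^{T-k}\quad(k=1,\dots,T).$$

Let $W$ be the set of words of length $\ell_1$ over $\{1,\dots,K\}$, and let $w=|W|=K^{K/2}$. Then $w$ is even and $w=\nu^{o(1)}$. We also number the words $1,\dots,w$. Let

$$q=2^{\lceil 2\nu/(Tw^2)\rceil},\qquad H=qw^w,\qquad \Lambda=4q^{w/2}.$$

For large $\nu$,

$$TKH\le q^2,\qquad q^{w^2}=2^{O(\nu/\log\log\nu)},\qquad q^{Tw^2/2}\ge2^\nu.\tag{5}$$

For an integer $0\le Y<q^{w/2}$, take the polynomial whose coefficients are the base-$q$ digits of $Y$, and let $Y[i]$ be its value at $i\in\{1,\dots,w\}$. Then $0\le Y[i]<H$. A product of two such polynomials has degree less than $w$, so Lagrange interpolation gives

$$YY'=\sum_{i=1}^w\omega_i\,Y[i]\,Y'[i],\qquad \omega_i=\prod_{i'\ne i}\frac{q-i'}{i-i'}.\tag{6}$$

Up to sign, each $\omega_i$ is a product of two binomial coefficients, and hence an integer.

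*Variables.* There are $K$ *players*, one for each letter, and each will give one class. Player $v$ *sees* a word in *round* $k$ if $v$ is among its first $\ell_k$ letters. A word seen in one round is seen in all earlier rounds.

A *block* is a pair $(k,d)$ with $1\le k\le T$ and $d\in W$. Number the blocks $\beta=1,\dots,Tw$ in order of nondecreasing $k$. For the block $\beta=(k,d)$, introduce the following integer variables of round $k$, owned by player $v$:

- $Y^v_\beta\in[0,q^{w/2})$, of *stage* $2\beta-1$, whenever $v$ sees $d$ in round $k$;
- $Z^v_{\beta,i}\in[0,H)$, of *stage* $2\beta$, whenever $i\in W$ and $v$ sees $i$ in round $k$.

To a variable $y=Y^v_\beta$ attach the term $f_y=y^2-2\Lambda^\beta\lambda y$. To a variable $y=Z^v_{\beta,i}$ attach $f_y=y^2$.

*Channels.* Each word of length $2\ell_1$ names one *channel* of the first kind and one of the second kind, so there are $2w^2$ channels. For $d,d'\in W$, let $\langle d,d'\rangle_k$ consist of the first $\ell_k$ letters of $d$, the first $\ell_k$ letters of $d'$, the rest of $d$, and the rest of $d'$, in that order. For each $k$, this is a bijection from $W\times W$ to the words of length $2\ell_1$.

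For each block $\beta=(k,d)$ and each $i\in W$, we make two channels active.

- The first-kind channel $\langle i,d\rangle_k$ is active at stage $2\beta-1$. Each variable $Y^v_\beta$ *uses* it, with *load* $Y^v_\beta[i]$. The *quote* of a player $v$ who sees $i$ in round $k$ is
$$2\omega_i\sum_{\gamma<\beta}\Lambda^{\beta-\gamma}Z^v_{\gamma,i}.$$
- The second-kind channel $\langle d,i\rangle_k$ is active at stage $2\beta$. Each variable $Z^v_{\beta,i}$ uses it, with load $Z^v_{\beta,i}$. The quote of a player $v$ who sees $d$ in round $k$ is $-2Y^v_\beta[i]$.

Thus each channel $\xi$ is active exactly once in each round $k$, at a stage $\sigma(\xi,k)$ that increases with $k$. Its quote $\pi^v_{\xi,k}$ is defined whenever $v$ sees $\xi$ in round $k$. The quote depends only on variables owned by $v$ whose stage is less than $\sigma(\xi,k)$.

Two facts are essential. The first letter of $\xi$, its *keeper* $v(\xi)$, sees $\xi$ in every round. Also, if a variable owned by $v$ uses $\xi$ in round $k$, then $v$ is among the first $2\ell_k$ letters of $\xi$. Hence $v$ sees $\xi$ in every round before $k$.

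*The cost.* Let $v(y)$, $k(y)$ and $\sigma(y)$ be the owner, round and stage of a variable $y$. Let $h_{y,\xi}$ be its load on $\xi$, and let $h_\xi=\sum_y h_{y,\xi}$ be the total load. For a small $\varepsilon>0$, put

$$C=\sum_y\Big(\varepsilon^{\sigma(y)}f_y-\sum_{\xi\text{ used by }y}h_{y,\xi}\sum_{k<k(y)}\varepsilon^{\sigma(\xi,k)}\pi^{v(y)}_{\xi,k}\Big)+\sum_\xi h_\xi\sum_{k=1}^T\varepsilon^{\sigma(\xi,k)}\pi^{v(\xi)}_{\xi,k}.\tag{7}$$

By the two facts, all quotes in (7) are defined. The coefficient of $\varepsilon^\sigma$ is

$$C_\sigma=\sum_{\sigma(y)=\sigma}f_y+\sum_{\sigma(\xi,k)=\sigma}\Big(\sum_{\sigma(y)\le\sigma}h_{y,\xi}\,\pi^{v(\xi)}_{\xi,k}+\sum_{\sigma(y)>\sigma}h_{y,\xi}\big(\pi^{v(\xi)}_{\xi,k}-\pi^{v(y)}_{\xi,k}\big)\Big),\tag{8}$$

where the inner sums run over the variables that use $\xi$.

Fix arbitrary integers $Y^*_\beta\in[0,q^{w/2})$, and put $\lambda=\sum_\beta\Lambda^{-\beta}Y^*_\beta\in[0,1]$. The *intended* values are $Y^v_\beta=Y^*_\beta$ and $Z^v_{\beta,i}=Y^*_\beta[i]$. We claim that they uniquely minimize $C$.

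Take any other values, and let $\sigma$ be the first stage at which a variable deviates. All quotes at stages up to $\sigma$ have their intended values, and these do not depend on the player. So the last inner sum of (8) vanishes at these stages. In particular, $C_{\sigma'}$ has its intended value for every $\sigma'<\sigma$. In $C_\sigma$, only the contributions of the variables of stage $\sigma$ can change.

If $\sigma=2\beta-1$, then by (6) such a variable $Y$ contributes

$$Y^2-2\Lambda^\beta\lambda Y+2Y\sum_{\gamma<\beta}\Lambda^{\beta-\gamma}Y^*_\gamma=Y^2-2Y(Y^*_\beta+\delta),$$

where $0\le\delta=\sum_{\gamma>\beta}\Lambda^{\beta-\gamma}Y^*_\gamma<1/4$. Every integer $Y\ne Y^*_\beta$ contributes at least $1/2$ more than $Y^*_\beta$ does. If $\sigma=2\beta$, such a variable $Z$ contributes $Z^2-2ZY^*_\beta[i]$, and a deviation adds at least 1. In both cases $C_\sigma$ rises by at least $1/2$.

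All the $|C_{\sigma'}|$ are bounded by an integer $B=2^{O(\nu)}$, uniformly over the variables and over $\lambda\in[0,1]$. With $\varepsilon=1/(10B)$, the cost therefore rises by at least

$$\varepsilon^\sigma\Big(\frac12-\frac{2B\varepsilon}{1-\varepsilon}\Big)>0.$$

This proves the claim. Multiplying $C$ by $\varepsilon^{-2Tw}$ gives integer coefficients as in (b).

*The table.* An option of player $v$ specifies the values of all variables owned by $v$. It also declares an integer $\hat h_\xi\in[0,q^2)$ for each channel that $v$ keeps. Its cost is the sum of the terms of (7) belonging to these variables and channels, with $\hat h_\xi$ in place of $h_\xi$. This cost depends only on the option and on $\lambda$.

For each channel, impose the equation

$$\sum_y h_{y,\xi}+(q^2-\hat h_\xi)=q^2.$$

At most $TK$ variables use a channel, so $h_\xi<q^2$ by (5), and the left side is always less than $2q^2$. Reading the $2w^2$ equations as digits in base $2q^2$ merges them into one equivalent equation, with labels and right-hand side below $(2q^2)^{2w^2}$. Its solutions correspond bijectively to the choices of values for the variables, and their cost is $C$.

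A player sees at most $\ell_kw/K$ words of $W$ in round $k$, and $\sum_k\ell_k<K$. Each player therefore owns fewer than $w$ variables $Y$ and fewer than $w^2$ variables $Z$. The number of options in a class is at most

$$q^{w^2/2}H^{w^2}q^{4w^2}\le q^{7w^2}.$$

With (5), this gives (a) and the running time.

Finally, by (5) the numbers $Y^*_\beta$ have at least $\nu$ bit positions in total. Assign $z_1,\dots,z_\nu$ to distinct positions. Read the bits of the block $\beta=(k,d)$ from $Y^v_\beta$, where $v$ is the first letter of $d$. This gives (c), and the claim gives (d). □

The reduction now uses both parts of the definition of a facet. The tight sets supply a witness for each clause, and validity forces these witnesses to agree.

**Theorem 3.4.** *A 3-CNF formula on $\nu$ variables can be transformed, in time $2^{O(\nu/\log\log\nu)}$, into an equivalent instance of $\mathrm{FLI}(S)^*$, and of $\mathrm{FLI}^*$, with $m=3$. Hence, under ETH, neither problem can be solved in time $L^{o(\log\log\log L)}$ for any fixed $m\ge3$.*

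**Proof.** We may assume that $\nu$ is large and that there are $O(\nu^3)$ clauses. Take the table of Lemma 3.3, with $K$ classes. Write $c_X(\lambda)$ and $z(X)$ for the cost and the assignment of a solution $X$. Using a second parameter $\tau$, we form the following *tests*, each a table with several equations.

- For each clause, take a copy of the table and a further class with options $y=0,1,2$. Require that $y$ plus the number of true literals of the clause equal 3. The solutions correspond to the $X$ for which $z(X)$ satisfies the clause. Give them cost $c_X(\lambda)-\tau$.
- For each variable $z_l$, take two copies of the table and require $z_l(X)+z_l(X')=1$. Give the solution $(X,X')$ cost $c_X(\lambda)+c_{X'}(\lambda)-2\tau$.

By (c), the new equations are sums of contributions of single options. The terms in $\tau$ are added to the options of one class. Pad each test to $2K$ classes and three equations, and number the tests $j=1,\dots,J$. Let $G=2^{O(\nu/\log\log\nu)}$ be an integer that bounds all labels, all right-hand sides and $J^2$.

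We next place all the tests in one item set $E$. To an option in class $\kappa$ of test $j$, associate the following digits: its three labels, then $j$ and $j^2$, then the $\kappa$th unit vector of length $2K$. Use radix $2KG+1$ for the first five digits and radix $2K+1$ for the others. The product of the radices is

$$R=(2KG+1)^5(2K+1)^{2K}=2^{O(\nu/\log\log\nu)}.$$

The option becomes an item whose size is $R$ plus the number with these digits. The target $t_j$ is $2KR$ plus the number whose digits are the three right-hand sides of test $j$, then $2Kj$ and $2Kj^2$, then $1,\dots,1$.

Sizes are at least $R$, and no carry occurs when at most $2K$ digit strings are added. A set of size $t_j$ therefore has exactly $2K$ items and matches $t_j$ digit by digit. It has one item for each class index. The test numbers $j_\kappa$ of these items satisfy $\sum_\kappa j_\kappa=2Kj$ and $\sum_\kappa j_\kappa^2=2Kj^2$. As in Behrend's argument [2], this gives $\sum_\kappa(j_\kappa-j)^2=0$. The solutions for $t_j$ are thus exactly the solutions of test $j$.

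Let the positive integer $\Gamma$ bound all $|c_X(\lambda)|$ for $\lambda\in[0,1]$, and put

$$(\lambda,\tau)=u_1(0,-2\Gamma)+u_2(0,2\Gamma)+u_3(2,0).$$

As $u$ ranges over $U$, this point ranges over a triangle containing $[0,1]\times[-\Gamma,\Gamma]$. Let the vector of an item list the costs of its option at the three vertices. The inner product of this vector with $u$ is then the cost at $(\lambda,\tau)$. Declare the clause targets existential and the variable targets universal.

Suppose that $z$ satisfies the formula. Choose $\lambda$ by (d), and let $\tau$ be the cost of the unique cheapest solution. Every clause test has a solution of cost 0. A solution of a variable test consists of two different solutions of the table, so its cost is positive. The corresponding $u$ is good.

Conversely, let $u$ be good. For each clause, choose a solution $X$ of the table such that $c_X(\lambda)\le\tau$ and $z(X)$ satisfies the clause. If two chosen solutions disagreed on $z_l$, they would give a solution of nonpositive cost in the test for $z_l$. They therefore share one assignment, which satisfies the formula.

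Apply Lemma 2.4(i) with $r=2(2K+1)R$. The resulting instance is affirmative iff a good $u$ exists, and it is constructed in time $2^{O(\nu/\log\log\nu)}$. An algorithm running in time $L^{o(\log\log\log L)}$ would then decide 3-SAT in time $2^{o(\nu)}$. □

By Theorem 3.2, ETH also rules out NP-hardness for every fixed $m$. We do not determine the exact exponent between the two bounds. When $m$ is unrestricted, the problems become NP-complete.

**Theorem 3.5.** *With $m$ part of the input, $\mathrm{FLI}(S)^*$ and $\mathrm{FLI}^*$ are strongly NP-complete.*

**Proof.** For membership, guess $S$ if it is not given, guess $n$ affinely independent sets with $b(X)=b_0$, and apply Lemma 2.1.

For hardness, take a 3-CNF formula on $\nu$ variables and add all the clauses $z_l\vee\neg z_l$. Number the clauses $1,\dots,J$, and use one row for each literal. Clause $j$ has the existential target $J+j$. For each literal $i$ of this clause, create an item of size $J+j$ whose vector has $1-\nu$ in position $i$ and 1 elsewhere.

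The solutions are single items, with costs $1-\nu u_i$. Thus $u$ is good iff every clause has a literal with $u_i\ge1/\nu$. The added clauses force $u$ to equal $1/\nu$ on the true literals of one assignment and 0 elsewhere. So a good $u$ exists iff the formula is satisfiable. Apply Lemma 2.4(i) with $r=4J+1$. All the numbers are polynomially bounded. □

## 4. Recognizing general facets

Without integrality we may use exponentially large sizes, and these can simulate circuits. Consider a Boolean circuit with an acceptance wire and with output wires that encode a vector in $\mathbb Z^m$ in two's complement. The circuit *presents* the set of its outputs on accepted inputs. The following is a form of the standard reduction to Subset Sum [8].

**Lemma 4.1.** *From circuits presenting $\mathcal X,\mathcal Y\subseteq\mathbb Z^m$, one can compute in polynomial time an item set $E$ and two targets such that the vectors $p(X)$ of their solutions form exactly $\mathcal X$ and $\mathcal Y$, respectively. The same holds for one circuit and one target.*

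**Proof.** Take one circuit, built from NAND gates, and introduce a 0-1 variable for each wire. For a gate with inputs $x,x'$ and output $y$, impose $x+x'+2y+y'=3$, where $y'$ is a new 0-1 variable. This is solvable exactly when $y$ is the correct output. For each input $x$, impose $x+\bar x=1$ with a new variable $\bar x$. Require the acceptance wire to equal 1.

Reading these equations as digits in base 6 gives one equivalent equation with positive coefficients. Its variables are the items, and its coefficients are their sizes. The output is a linear function of the variables, and we take the coefficients of this function as the vectors $p_j$.

For two circuits, construct $(E_1,t_1)$ and $(E_2,t_2)$ in this way. Multiply $t_2$ and the sizes in $E_2$ by an integer $R>g(E_1)+t_1$. A solution for $t_1$ uses no item of $E_2$, because $t_1<R$. A solution for $Rt_2$ uses no item of $E_1$, as one sees modulo $R$. □

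**Theorem 4.2.** *The problems $\mathrm{FL}(S)^*$, $\mathrm{FL}^*$ and $\mathrm F^*$ are $\Delta_2^p$-complete for $m=2$. They are $\Sigma_2^p$-complete for every fixed $m\ge3$, and also when $m$ is part of the input.*

**Proof.** For membership in $\Sigma_2^p$, guess $n$ affinely independent sets with $b(X)=b_0$, guess $S$ if it is needed, and apply Lemma 2.1.

Now let $m=2$. For $i=1,2$, let $\mathcal F_i$ be the family of sets that have $b(X)=b_0$ and satisfy row $i$. Every tight set, for any $u$, belongs to $\mathcal F_1\cup\mathcal F_2$. A member of $\mathcal F_i$ is feasible on a subinterval of $U$ starting at the $i$th unit vector. The other endpoint is rational and has polynomial encoding length.

Choose members of $\mathcal F_i$ greedily. At each step, take one with a longest interval among those outside the affine hull of the earlier choices. There are at most $n$ steps, and each can be carried out by binary search with an NP oracle. For every $u$, the chosen sets that are feasible form a prefix of this sequence, and they affinely span all feasible members of $\mathcal F_i$.

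Hence $\mathrm F^*$ is affirmative iff the union of some pair of prefixes has affine dimension $n-1$ and passes the test of Lemma 2.1. This takes $O(n^2)$ further oracle calls. For $\mathrm{FL}(S)^*$, check the form (3) and add the sets $S\setminus\{j\}$ to each test. For $\mathrm{FL}^*$, use Lemma 2.2. All three problems are therefore in $\Delta_2^p$.

For hardness, apply Lemma 4.1 with the first target existential and the second universal, followed by Lemma 2.4(ii). This reduces the following question, in polynomial time, to each of the three problems:

$$\text{Is there }u\in U\text{ with }u\cdot x\le0\text{ for some }x\in\mathcal X\text{ and }u\cdot y>0\text{ for all }y\in\mathcal Y\,?\tag{9}$$

Identify assignments to $\nu$ variables with integers $z\in[0,2^\nu)$.

For $m=2$, we use the fact that deciding whether the largest satisfying assignment of a formula is odd is $\Delta_2^p$-complete [15]. Associate with $z$ the vector $(-z,\,2^\nu-z)$, whose inner product with $u$ is $2^\nu u_2-z$. Let $\mathcal X$ consist of the vectors of the odd satisfying assignments, and $\mathcal Y$ of the vectors of the even ones. Then (9) holds iff some odd satisfying assignment exceeds all the even ones.

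For $m=3$, we use the fact that deciding $\exists z\,\forall z'\,\neg\Phi(z,z')$ is $\Sigma_2^p$-complete [18]. Put

$$(\lambda,\tau)=u_1(0,0)+u_2(2^\nu,0)+u_3(2^\nu,4^\nu).$$

Associate with $z$ the vector of the values of $z^2-2\lambda z+\tau$ at these three vertices. Let $\mathcal X$ consist of the vectors of all $z$. Let $\mathcal Y$ consist of the vectors of those $z$ for which $\Phi(z,z')$ holds for some $z'$.

If (9) holds, then some vector of $\mathcal X$ is not in $\mathcal Y$, so the sentence is true. Conversely, let $z^*$ witness the sentence. The point $(\lambda,\tau)=(z^*,(z^*)^2)$ lies in the triangle. At the corresponding $u$, the vector of $z$ has inner product $(z-z^*)^2$ with $u$, and (9) follows. □

For $m=1$, take each of $\mathcal X$ and $\mathcal Y$ to be $\{0\}$ or empty, according to whether a given formula is satisfiable. Then (9) asks whether the first formula is satisfiable and the second is not, and we recover the $D^p$-hardness proved in [6].

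## 5. Recognizing valid inequalities

For a single knapsack, [12, Lemma 3.1] shows that specifying the cover saves at most $O(n^2)$ time. Lemma 2.2 extends this, up to a polynomial factor, to every fixed number of rows. We now show that no such extension exists for unrestricted $m$, unless P = NP.

**Lemma 5.1.** *In the construction of Section 2, let $1\le k\le m$ and $r=(k+2)G$, where $G$ is a positive integer. Take $m+3$ fillers of size $G$. Give three of them the vector $M\mathbf 1$. For each row $i$, give one filler the vector with $M$ in position $i$ and $M+1$ elsewhere. Let $p_0=(2M+k(M+1)-1)\mathbf 1$. Then some set of $k+3$ fillers is a minimal cover iff $u$ has at most $k$ positive coordinates.*

**Proof.** Every set of $k+3$ fillers is a cover. As in Lemma 2.2, one of these sets is minimal iff the $k+3$ lightest fillers form a minimal cover. These are the first three fillers together with those belonging to the $k$ largest coordinates of $u$. Let $\theta$ be the sum of those coordinates.

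Removing a lightest filler leaves a set $X$ of size $r$ with $u\cdot p(X)=2M+k(M+1)-\theta$. This set is feasible iff $\theta\ge1$, that is, iff all other coordinates of $u$ vanish. □

**Theorem 5.2.** *The following statements hold.*

(a) *$\mathrm{VLI}(S)^*$ is solvable in polynomial time, and $\mathrm{VL}(S)^*$ and $\mathrm V^*$ are co-NP-complete, whether $m$ is fixed or part of the input.*

(b) *For fixed $m$, $\mathrm{VLI}^*$ is solvable in polynomial time and $\mathrm{VL}^*$ is co-NP-complete.*

(c) *With $m$ part of the input, $\mathrm{VLI}^*$ is strongly NP-complete and $\mathrm{VL}^*$ is $\Sigma_2^p$-complete.*

**Proof.** The upper bounds in (a) follow from Lemma 2.1. Those in (b) follow from Lemma 2.2, since a disjunction of polynomially many co-NP statements is in co-NP. Those in (c) follow by guessing $S$. The co-NP-hardness assertions already hold for $m=1$ [12, Theorem 4.2].

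For the hardness of $\mathrm{VLI}^*$ we use Hitting Set [8]: given a family $\mathcal H$ of subsets of $\{1,\dots,m\}$, is there a set of at most $k$ elements that meets all of them? We may assume that $3\le k\le m$. For each member of $\mathcal H$, create an item of size 2 whose vector is the incidence vector of that member. Take the single universal target 2, and use Lemma 5.1 with $G=1$.

By Lemma 2.3, the inequality is valid iff the support of $u$ meets every member of $\mathcal H$. The fillers are exactly the items with the least coefficient, so an integral lifting must start from $k+3$ fillers. By Lemma 5.1, such a minimal cover exists iff the support has at most $k$ elements. The reduction is therefore correct, and all its numbers are polynomially bounded.

For $\mathrm{VL}^*$, take a sentence $\exists z\,\forall z'\,\neg\Phi(z,z')$ with $z\in\{0,1\}^\nu$. Use one row for each of the $2\nu$ literals, and let $k=\nu$. Let $\mathcal H$ contain each pair of complementary literals. For each $z$ such that $\Phi(z,z')$ holds for some $z'$, let it also contain the set of literals that are false under $z$.

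A set of at most $\nu$ literals that meets all the pairs is the set of true literals of an assignment $z^*$. It meets the set of false literals of $z$ iff $z\ne z^*$. Thus $\mathcal H$ has a hitting set of at most $k$ elements iff the sentence is true.

A circuit of polynomial size presents the incidence vectors of the members of $\mathcal H$. Lemma 4.1 turns it into an item set $E$ and a target $t$, which we declare universal. Use Lemma 5.1 with $G=1+t+g(E)$.

The items of $E$ have coefficients less than $G$ and do not form a cover even when taken together. The only guard has a coefficient greater than $G$. Any minimal cover from which the inequality is lifted therefore consists of fillers, and has cardinality $r/G+1=k+3$. By Lemmas 2.3 and 5.1, the instance of $\mathrm{VL}^*$ is affirmative iff $\mathcal H$ has a hitting set of at most $k$ elements. □
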